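# Asymptotic behavior of shortest curves to the optimal set of a degenerate SDP problem

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper compares the central path $X(\nu)$ of a semidefinite programming (SDP) problem with the shortest curves to its near-optimal solutions, in the Riemannian metric of the log-det barrier. The problem is assumed to be primal and dual strictly feasible, with a nonconstant objective. Let the eigenvalues of $X(\nu)$ have orders $\nu^{w_1},\dots,\nu^{w_n}$. We show that the distance from a fixed interior point to the $\nu$-optimal solutions is $(\sum w_i^2)^{1/2}\log(1/\nu)+\mathcal O(1)$, whereas the central path has length $(\sum w_i)^{1/2}\log(1/\nu)+\mathcal O(1)$. Hence the path is asymptotically shortest exactly when a strictly complementary solution exists.

We then study the shortest rays, namely the limits of shortest curves as $\nu\downarrow0$. Under strict complementarity, each of them stays within bounded distance of the central path. Otherwise, at objective gap $\nu$, each of them lies at a distance of exact order $\log\log(1/\nu)$ from the path. Its degenerate eigenvalues are then smaller than those of the path by a factor at least of order $\log(1/\nu)$ and at most a power of it. In particular, if the degenerate blocks of the primal-dual path are $\mathcal O(\sqrt\nu)$, then the degenerate block of every shortest ray is $\mathcal O(\sqrt\nu/\log(1/\nu))$. An example of order four attains this bound, and all its shortest rays converge to an optimal solution which is not maximally complementary.

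**Key words:** Limiting behavior, central path, semidefinite programming, strict complementarity, Riemannian distance, geodesics.

**AMS subject classification:** 90C22, 90C51, 53C22.

## 1 Introduction

In this paper we ask what the shortest route to the optimal set of an SDP problem looks like when the problem has no strictly complementary solution, and how this route differs from the central path. Length is measured in the metric given by the Hessian of $-\log\det$. Distance in this metric counts the short interior-point steps needed to move between two points, up to rounding and a factor depending on the step size [13].

The question is suggested by the work of da Cruz Neto, Ferreira and Monteiro [4] on problems whose degenerate blocks are $\mathcal O(\sqrt\nu)$ along the central path. They showed that the path tends to a positive definite matrix once its rows and columns are rescaled by powers of $\nu$. These rescalings form a one-parameter group of isometries of the positive definite cone, and the limit matrix does not commute with the group. Thus the path ends like a helix, along an orbit of isometries which is not a geodesic. One could shorten a helix by moving to its axis, but here every possible axis violates the limiting constraints (Lemma 6 below). A shortest curve must therefore compromise, and this produces the logarithmic factors found in this paper.

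The limiting behavior of the central path itself has been studied extensively. The path converges [8] to a maximally complementary solution [5]. Under strict complementarity it converges at the rate $\mathcal O(\nu)$ [9] and is analytic at $\nu=0$ [7]. For general problems, Mohammad-Nezhad and Terlaky [11] bounded its vanishing eigenvalues, and Basu and Mohammad-Nezhad [1, 2] bounded its rate of convergence and its ramification index. Recent works treat weighted paths [10] and give a normal form for problems without strict complementarity [14].

The works closest to ours are those of Nesterov and Todd [13] and of Nesterov and Nemirovski [12]. The first shows that the primal-dual central path is at most $\sqrt2$ times longer than a shortest curve, and computes the geodesics of several simple sets. The second shows that, for a bounded set with a $\vartheta$-self-concordant barrier, the primal central path is at most $\mathcal O(\vartheta^{1/4})$ times longer than a shortest curve, up to lower-order terms. These are worst-case inequalities. We determine the distance for each individual SDP problem up to a bounded error, and we describe the shortest rays themselves. We are not aware of earlier results of either kind for degenerate problems.

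The rest of the paper is arranged as follows. Subsection 1.1 fixes the notation. In Section 2, we state our assumptions and extend the rescaling of [4] to arbitrary problems. In Section 3, we develop the estimates used to compare curves. In Section 4, we compute the length of the central path and the distance to the near-optimal solutions. In Section 5, we derive the asymptotic behavior of the shortest rays. In Section 6, we show by an example that the logarithmic factor of Section 5 is attained, and that shortest rays may end on the relative boundary of the optimal set.

### 1.1 Notation and terminology

We write $\mathcal S^n$ for the symmetric matrices of order $n$ and $\mathcal S^n_{++}$ for the positive definite ones. The trace inner product is $P\bullet Q$, the Frobenius or Euclidean norm is $\|\cdot\|$, and $\lambda_i$ denotes the $i$-th largest eigenvalue. Matrices $P,Q\succ0$ are *within a factor* $\rho\ge1$ if $\rho^{-1}P\preceq Q\preceq\rho P$.

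For $X\succ0$ and a square matrix $H$, let $\|H\|_X\equiv\|X^{-1/2}HX^{-1/2}\|$. This number is unchanged when the same congruence is applied to $X$ and $H$, and $Y\succeq aX$ implies $\|H\|_Y\le\|H\|_X/a$. Curves are piecewise continuously differentiable, and the length of a curve $Y$ in $\mathcal S^n_{++}$ is $\ell(Y)\equiv\int\|Y'\|_Y\,dt$.

We write $f\asymp g$ if $f=\mathcal O(g)$ and $g=\mathcal O(f)$. Constants may depend on the problem and on the starting point or ray under consideration, but not on $\nu$ or $t$.

## 2 Preliminaries

In this section, we introduce the problem and its metric, and we attach a vector of exponents to its central path. We consider the dual pair

$$(P)\quad\min\{C\bullet X:\ \mathbb AX=b,\ X\succeq0\},\qquad (D)\quad\max\{b^Ty:\ \mathbb A^*y+S=C,\ S\succeq0\},$$

where $\mathbb A:\mathcal S^n\to\Re^m$ is linear. Let $\mathcal F^0(P)$ be the set of positive definite feasible solutions of $(P)$. The following conditions are in force throughout.

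**A1)** $\mathbb A$ is surjective.

**A2)** Both $(P)$ and $(D)$ are strictly feasible.

**A3)** $C\notin\mathrm{Im}(\mathbb A^*)$, that is, the objective of $(P)$ is not constant on the feasible set.

For $\nu>0$, the central point $(X(\nu),S(\nu),y(\nu))$ is the unique strictly feasible triple with $XS=\nu I$. We denote the limit of $(X(\nu),S(\nu))$ as $\nu\downarrow0$ by $(X^*,S^*)$. It is a maximally complementary optimal pair [5, 8], and $S^*\ne0$ by **A3**. The *gap* of a feasible $X$ and the set of interior $\nu$-optimal solutions are

$$g(X)\equiv C\bullet X-C\bullet X^*=S^*\bullet X,\qquad \mathcal F_\nu\equiv\{X\in\mathcal F^0(P):g(X)\le\nu\}.$$

The distance $\mathrm{dist}(P,Q)$ is the infimum of the lengths of the curves from $P$ to $Q$ lying in $\mathcal F^0(P)$. The next two results are standard.

**Lemma 1.** The following statements hold:

a) the endpoints of a curve of length $\ell$ in $\mathcal S^n_{++}$ are within a factor $e^\ell$;

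b) if $P$ and $Q$ are within a factor $e^R$, then the line segment joining them has length at most $nR$.

*Proof.* For a), note that $|(\log u^TYu)'|\le\|Y'\|_Y$ for every $u\neq0$. For b), we may assume that $P=I$ and $Q$ is diagonal. The length is then at most $\sum_i|\log Q_{ii}|$. □

By a), closed balls in $\mathcal F^0(P)$ are compact. The Hopf–Rinow theorem therefore provides a shortest curve from any point to $\mathcal F_\nu$.

**Lemma 2.** For every $\nu>0$ and every feasible $X$, we have $g(X(\nu))\le n\nu$ and $X\preceq(n+g(X)/\nu)X(\nu)$.

*Proof.* The duality gap at the central point is $n\nu$. This gives the first inequality, and also $\nu X(\nu)^{-1}\bullet X=C\bullet X-b^Ty(\nu)\le g(X)+n\nu$, which implies the second. □

A change of variables $X\to G^TXG$, with $G$ nonsingular, preserves the metric and the central path, and changes each eigenvalue by a bounded factor. We use it to normalize the problem.

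**Lemma 3.** There are rational numbers $0\le w_1\le\dots\le w_n\le1$ such that, with $W\equiv\mathrm{Diag}(w)$ and after a change of variables as above, the path

$$\tilde X(\nu)\equiv\nu^{-W/2}X(\nu)\nu^{-W/2}$$

converges to a matrix $\tilde X^*\succ0$ as $\nu\downarrow0$. Moreover, $\nu\,d\tilde X/d\nu=\mathcal O(\nu^c)$ for some $c>0$.

*Proof.* The central path is semialgebraic, so its entries have convergent Puiseux expansions at $0$ (see [2]). Hence, for $u\ne0$, we have $u^TX(\nu)u\asymp\nu^{\omega(u)}$ with $\omega(u)$ rational. Lemma 2 gives

$$X(a\nu)\preceq n(1+a)X(\nu)\quad\text{for all }a,\nu>0,\tag{1}$$

and comparing $X(\nu)$ with $X(1)$ shows that $\omega(u)\in[0,1]$.

The sets $\{0\}\cup\{u:\omega(u)\ge v\}$, $v\in\Re$, are nested subspaces. Choose as coordinates a basis $u_1,\dots,u_n$ that contains a basis of each of them, ordered so that $w_i\equiv\omega(u_i)$ is nondecreasing. The diagonal of $\tilde X(\nu)$ is then bounded, and hence so is $\tilde X(\nu)$. Its entries are bounded Puiseux series, which gives a limit $\tilde X^*\succeq0$ and the estimate on the derivative.

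By the choice of the basis, $u^T\tilde X^*u>0$ for every eigenvector $u$ of $W$. Rescaling (1) and letting $\nu\downarrow0$ gives $a^{W/2}\tilde X^*a^{W/2}\preceq n(1+a)\tilde X^*$. Thus the null space of $\tilde X^*$ is invariant under $a^{W/2}$, and hence under $W$. As it contains no eigenvector of $W$, it is trivial. □

We work in these coordinates from now on. Since $\lambda_i(X(\nu))\asymp\nu^{w_i}$, the *exponents* $w_i$ are determined by the problem. Let

$$B\equiv\{i:w_i=0\},\qquad T\equiv\{i:0<w_i<1\},\qquad N\equiv\{i:w_i=1\}.$$

We have $S(\nu)=\nu^{(I-W)/2}\tilde X(\nu)^{-1}\nu^{(I-W)/2}$. Hence $X^*$ is positive definite on $B\times B$ and zero elsewhere, and the same holds for $S^*$ with $N\times N$. Therefore $(B,T,N)$ is the optimal partition, $N\ne\varnothing$, and a strictly complementary solution exists if and only if $T=\varnothing$.

The class studied in [4] consists of the problems with $T\neq\varnothing$ whose principal submatrices indexed by $T$ satisfy the following condition. We assume it only where it is mentioned.

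**A4)** $X_T(\nu)=\mathcal O(\sqrt\nu)$ and $S_T(\nu)=\mathcal O(\sqrt\nu)$.

By Lemma 3, **A4** holds if and only if $w_i=1/2$ for all $i\in T$. In that case $\tilde X$ is the rescaled path of [4], and its convergence is Theorem 2 of that paper.

## 3 Some technical results

The purpose of this section is to measure how much length a curve wastes, and to construct feasible curves that waste little.

Define the isometries $\mathbb E_tX\equiv e^{tW/2}Xe^{tW/2}$, so that $\tilde X(e^{-t})=\mathbb E_tX(e^{-t})$. The *degree* of the position $(i,j)$ is $(w_i+w_j)/2$, and $X_{[d]}$ is obtained from $X$ by setting all entries of degree other than $d$ to zero. Thus $\mathbb E_tX=\sum_de^{td}X_{[d]}$. Fix $\gamma\in(0,1]$ such that distinct degrees, and hence distinct exponents, differ by at least $\gamma$.

Let $\mathbb DX$ be the block diagonal part of $X$, which retains the entries with $w_i=w_j$. We use two measures of the remaining part:

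$$\delta(X)\equiv\|X-\mathbb DX\|_{\mathbb DX},\qquad\kappa(X)\equiv\tfrac12\|WX-XW\|_X.$$

Both are invariant under congruence by matrices commuting with $W$, and in particular under $\mathbb E_t$. The first is defined whenever $\mathbb DX\succ0$, and $\delta(X)<1$ implies $X\succ0$.

**Lemma 4.** For $P,Q\succ0$, the following statements hold:

a) $\delta(P)\le(2n/\gamma)\kappa(P)$, and $\kappa(P)\le\delta(P)$ if $\delta(P)\le1/2$;

b) $\delta\le\sqrt n\max\{\delta(P),\delta(Q)\}$ on the segment joining $P$ and $Q$;

c) if $\delta(P)\le1$ and $(1-\epsilon)P\preceq Q\preceq(1+\epsilon)P$ with $\epsilon\le1/2$, then $\delta(Q)\le2\delta(P)+4\sqrt n\,\epsilon$.

*Proof.* In a) and c) we may assume that $\mathbb DP=I$. Then $\gamma\delta(P)\le\|WP-PW\|\le\delta(P)$ and $(1-\delta(P))I\preceq P\preceq nI$, which proves a). In c) we have $\mathbb DQ\succeq I/2$ and $\|Q-P\|\le2\sqrt n\,\epsilon$, so that $\delta(Q)\le2\|Q-\mathbb DQ\|\le2\delta(P)+2\|Q-P\|$. Finally, b) holds because the conditions $\pm(X-\mathbb DX)\preceq\eta\,\mathbb DX$ are convex in $X$. □

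Write $X=UU^T$ with $U$ upper triangular with positive diagonal. Let $X_{i:n}$ be the principal submatrix indexed by $\{i,\dots,n\}$, put $w_0\equiv0$, and define

$$\phi(X)\equiv2\sum_iw_i\log U_{ii}=\sum_i(w_i-w_{i-1})\log\det X_{i:n}.$$

Up to a factor, this is a classical Busemann function of $\mathcal S^n_{++}$ (see Chapter II.10 of [3]). It is monotone with respect to $\preceq$, and

$$\phi(\mathbb E_tX)=\phi(X)+t\|w\|^2.\tag{2}$$

Along a curve $Y=UU^T$, the matrix $\Theta\equiv U^{-1}U'$ is upper triangular and $U^{-1}Y'U^{-T}=\Theta+\Theta^T$. Hence

$$\phi(Y)'=W\bullet U^{-1}Y'U^{-T},\qquad|\phi(Y)'|\le\|w\|\,\|Y'\|_Y.\tag{3}$$

We define the *excess* of the curve at time $t$ by

$$h_Y(t)\equiv\|U^{-1}Y'U^{-T}+W\|^2=\|Y'\|_Y^2+2\phi(Y)'+\|w\|^2.$$

Integration gives

$$\int_{t_0}^{t_1}h_Y=\int_{t_0}^{t_1}\big(\|Y'\|_Y-\|w\|\big)^2+2\|w\|\,\ell(Y)+2\phi(Y(t_1))-2\phi(Y(t_0)).\tag{4}$$

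**Lemma 5.** Let $Y$ be a curve in $\mathcal S^n_{++}$, and put $\hat Y(t)\equiv\mathbb E_tY(t)$ and $\kappa(t)\equiv\kappa(Y(t))$. Then

a) $\big|\,\|\hat Y'\|_{\hat Y}-\sqrt{h_Y}\,\big|\le\kappa$;

b) $(\kappa^2)'\le-(\gamma/2)\kappa^2+(5/\gamma)(1+\kappa^2)h_Y$.

*Proof.* Let $K\equiv U^{-1}WU-W$. Since $U$ is upper triangular, $K_{ij}=0$ unless $w_i<w_j$. Since $U^{-1}(WY-YW)U^{-T}=K-K^T$, we have $\kappa=\|K\|/\sqrt2=\|K+K^T\|/2$. From $\hat Y'=\mathbb E_t(Y'+(WY+YW)/2)$ we obtain

$$\|\hat Y'\|_{\hat Y}=\big\|U^{-1}Y'U^{-T}+W+(K+K^T)/2\big\|,$$

which proves a).

For b), write $\Theta=\Xi-W/2$. Then $\Xi$ is upper triangular, so $h_Y=\|\Xi+\Xi^T\|^2\ge2\|\Xi\|^2$. In commutator notation,

$$K'=[W+K,\Theta]=-\tfrac12[K,W]+[W+K,\Xi],\qquad[K,W]_{ij}=(w_j-w_i)K_{ij}.$$

It follows that

$$(\kappa^2)'=K\bullet K'\le-\frac\gamma2\|K\|^2+\|K\|(1+2\|K\|)\|\Xi\|\le-\frac\gamma4\|K\|^2+\frac1\gamma(1+2\|K\|)^2\|\Xi\|^2.$$

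Since $(1+2\|K\|)^2\le9(1+\kappa^2)$, statement b) follows. □

The next result describes the limit of the rescaled constraints. It plays the role of systems (SP) and (SD) of [4].

**Lemma 6.** There are an affine space $\mathcal M=X^*+\bigoplus_d\mathcal L_d$, where $\mathcal L_d$ is a subspace of matrices of degree $d$, and invertible linear operators $\mathbb J_t$ on $\mathcal S^n$ such that:

a) $\mathbb AX=b$ if and only if $\mathbb E_tX\in\mathbb J_t\mathcal M$; moreover, $\mathbb J_t^{\pm1}-\mathbb I$ and $\mathbb J_t'$ are $\mathcal O(e^{-\gamma t})$ for $t\ge0$;

b) $\tilde X^*\in\mathcal M$, and $(\tilde X^*)^{-1}\bullet X_{[d]}=0$ for all $X\in\mathcal M$ and $0<d<1$.

*Proof.* Let $\mathcal L_d$ consist of the matrices $H_{[d]}$, where $H\in\mathrm{Null}(\mathbb A)$ has no nonzero entry of degree larger than $d$. Choose a basis of each $\mathcal L_d$, and let $\mathbb J$ send each basis element to a corresponding $H$. By Gaussian elimination, these images form a basis of $\mathrm{Null}(\mathbb A)$. Extend $\mathbb J$ as the identity on a complement of $\mathcal L_d$ among the matrices of degree $d$.

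The operators $\mathbb J^{\pm1}-\mathbb I$ strictly lower degrees. In particular $\mathbb JX^*=X^*$, so $\mathbb J\mathcal M=\{X:\mathbb AX=b\}$. Since $\mathbb E_t\mathcal M=\mathcal M$, the operators $\mathbb J_t\equiv\mathbb E_t\mathbb J\mathbb E_{-t}$ satisfy a).

Next, $\tilde X^*=\lim_{t\to\infty}\mathbb J_t^{-1}\tilde X(e^{-t})\in\mathcal M$. For $\nu=e^{-t}$ we have $\tilde X(\nu)^{-1}-S^*=e^t\,\mathbb E_{-t}(S(\nu)-S^*)$, because $S^*$ has degree $1$. This matrix is orthogonal to $\mathbb E_t\mathrm{Null}(\mathbb A)$, which contains $\mathbb J_t\mathcal L_d$. Letting $t\to\infty$, we conclude that $(\tilde X^*)^{-1}-S^*$ is orthogonal to every $\mathcal L_d$, and b) follows. □

Statement b) shows that $\mathcal M$ contains no block diagonal positive definite matrix when $T\neq\varnothing$. We need a quantitative form of this fact.

**Lemma 7.** Let $X\in\mathcal F^0(P)$ have gap $\nu\le1$. Then, uniformly in $X$, we have $X_{ii}=\mathcal O(\nu^{w_i})$ for all $i$, and

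$$X_{ii}=\mathcal O\big(\nu^{w_i}(\kappa(X)+\nu^\gamma)\big)\quad\text{for all }i\in T.$$

*Proof.* Let $t=\log(1/\nu)$ and $\check X=\mathbb E_tX$. By Lemma 2, $\check X\preceq(n+1)\tilde X(\nu)$ is bounded, which is the first claim. By Lemma 6(a), $\check X$ differs by $\mathcal O(\nu^\gamma)$ from a point of $\mathcal M$. Hence $(\tilde X^*)^{-1}\bullet\check X_{[w_i]}=\mathcal O(\nu^\gamma)$ for $i\in T$.

The diagonal block with exponent $w_i$ contributes at least $\lambda_n((\tilde X^*)^{-1})\check X_{ii}$ to this inner product. All other positions of degree $w_i$ lie outside the diagonal blocks. They contribute $\mathcal O(\|\check X-\mathbb D\check X\|)=\mathcal O(\delta(X))$, which is $\mathcal O(\kappa(X))$ by Lemma 4(a). □

We now introduce our main device for shortening curves. For $\mu\ge0$, let

$$\Phi_\mu X\equiv\sum_de^{4\mu d^2/\gamma^2}X_{[d]}.$$

This is the mean of $\mathbb E_sX$ when $s$ is a centered Gaussian variable of variance $8\mu/\gamma^2$. In other words, it averages the helix through $X$. Clearly $\Phi_\mu\mathcal M=\mathcal M$.

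**Lemma 8.** If $X\succ0$, then $\delta(\Phi_\mu X)\le e^{-\mu}\delta(X)$. If also $\delta(X)\le1/2$, then the curve $\mu\mapsto\Phi_\mu X$ lies in $\mathcal S^n_{++}$ and has speed at most $c_1\equiv16\sqrt n/\gamma^2$.

*Proof.* The map $\Phi_\mu$ commutes with block diagonal congruences, so we may assume that $\mathbb DX=I$. Since $(w_i+w_j)^2=2w_i^2+2w_j^2-(w_i-w_j)^2$, we have $\Phi_\mu X=GZG$, where

$$G=e^{2\mu W^2/\gamma^2},\qquad Z_{ij}=e^{-\mu(w_i-w_j)^2/\gamma^2}X_{ij}.$$

Thus $\delta(\Phi_\mu X)=\|Z-I\|\le e^{-\mu}\delta(X)$. Differentiation in $\mu$ multiplies each entry of $\Phi_\mu X$ by a number in $[0,4/\gamma^2]$. If $\delta(X)\le1/2$, then $Z\succeq I/2$ and $\|Z\|\le2\sqrt n$, which gives the bound on the speed. □

The last result of this section turns curves in $\mathcal M$ into feasible curves. Put $\epsilon(t)\equiv e^{-\gamma t/2}$, and call $X$ *$\Lambda$-moderate at time $t$* if it is within a factor $e^{\Lambda\sqrt t}$ of $I$.

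**Lemma 9.** For every $\Lambda>0$ there is $t_\Lambda\ge1$ such that:

a) if $X$ is $\Lambda$-moderate at a time $t\ge t_\Lambda$, then $(1-\epsilon(t))X\preceq\mathbb J_t^{\pm1}X\preceq(1+\epsilon(t))X$;

b) if $V:[t_0,t_1]\to\mathcal M$ is a curve with $t_0\ge t_\Lambda$, and $V(t)$ is $\Lambda$-moderate with $\delta(V(t))\le1/8$ at each time $t$, then $Y(t)\equiv\mathbb E_{-t}\mathbb J_tV(t)$ lies in $\mathcal F^0(P)$ and

$$h_Y\le c_2\big(\|V'\|_V^2+\delta(V)^2+\epsilon^2\big),$$

where $c_2$ depends only on $n$.

*Proof.* Let $X$ be $\Lambda$-moderate at time $t$. By Lemma 6(a), for every $H\in\mathcal S^n$,

$$\|(\mathbb J_t^{\pm1}-\mathbb I)H\|_X+\|\mathbb J_t'H\|_X=\mathcal O\big(e^{2\Lambda\sqrt t-\gamma t}\big)\|H\|_X.$$

Choose $t_\Lambda$ so that, for $t\ge t_\Lambda$, the right side is at most $\epsilon(t)\|H\|_X/\sqrt n$ and $\epsilon(t)\le1/(16\sqrt n)$. Taking $H=X$ gives a).

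In b), the matrix $\hat Y=\mathbb J_tV$ is positive definite by a), so $Y$ is strictly feasible by Lemma 6(a). By Lemma 4, we have $\delta(\hat Y)\le2\delta(V)+4\sqrt n\,\epsilon\le1/2$ and $\kappa(\hat Y)\le\delta(\hat Y)$. Also,

$$\|\hat Y'\|_{\hat Y}\le2\|\mathbb J_tV'+\mathbb J_t'V\|_V\le4\|V'\|_V+2\epsilon.$$

The result now follows from Lemma 5(a). □

## 4 Length of the central path and distance to the near-optimal set

In this section we compute both quantities up to a bounded error. We then identify the problems for which they agree.

**Theorem 1.** Fix $X^0\in\mathcal F^0(P)$, and let $\tau=\log(1/\nu)$. For $\nu\in(0,1]$, the following statements hold:

i) the arc of the central path from $X(1)$ to $X(\nu)$ has length $(\sum_iw_i)^{1/2}\,\tau+\mathcal O(1)$;

ii) both $\mathrm{dist}(X^0,\mathcal F_\nu)$ and $\mathrm{dist}(X^0,X(\nu))$ are equal to $(\sum_iw_i^2)^{1/2}\,\tau+\mathcal O(1)$.

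*Proof.* Let $Z(t)=X(e^{-t})$. The derivative of $S(e^{-t})=e^{-t}Z^{-1}$ lies in $\mathrm{Im}(\mathbb A^*)$, so it is orthogonal to $Z'$. Together with Lemma 3, this gives

$$\|Z'\|_Z^2=-(\log\det Z)'=\sum_iw_i+\mathcal O(e^{-ct}).$$

Since $\sum_iw_i\ge1$, statement i) follows.

We next prove the lower bounds in ii). Every $X\in\mathcal F_\nu$ satisfies $X\preceq(n+1)\mathbb E_{-\tau}\tilde X(\nu)$ by Lemma 2. By (2) and the monotonicity of $\phi$,

$$\phi(X)\le-\|w\|^2\tau+\mathcal O(1)\quad\text{for all }X\in\mathcal F_\nu.\tag{5}$$

The same bound holds for $X=X(\nu)$. In view of (3), a curve from $X^0$ to any of these points has length at least $\|w\|\tau-\mathcal O(1)$.

For the upper bounds it suffices to consider $X(\nu)$ for small $\nu$, because $X(\nu/n)\in\mathcal F_\nu$. By Lemma 8, we can fix $\mu_0$ so that $V_0\equiv\Phi_{\mu_0}\tilde X^*\in\mathcal M$ satisfies $\delta(V_0)\le1/8$. For $1\le t_0\le t\le\tau$, let

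$$V(t)\equiv\Phi_{\mu(t)}V_0,\qquad\mu(t)\equiv\log\big(1+\min\{t-t_0,\tau-t\}\big).$$

By Lemmas 1(a) and 8, $V(t)$ is within a factor $e^{c_1\mu(t)}$ of $V_0$. As $\mu(t)\le\log(1+t)\le\sqrt t$, it is $\Lambda$-moderate for some $\Lambda$ independent of $t_0$ and $\tau$. Take $t_0=t_\Lambda$. Lemma 8 also gives

$$\|V'\|_V+\delta(V)\le\frac{c_1+1}{1+\min\{t-t_0,\tau-t\}}.$$

Hence the feasible curve $Y$ of Lemma 9(b) satisfies $\int_{t_0}^\tau h_Y=\mathcal O(1)$.

The point $Y(t_0)$ does not depend on $\nu$, and $Y(\tau)=\mathbb E_{-\tau}\mathbb J_\tau V_0$ is within a bounded factor of $X(\nu)$. Thus $\phi(Y(\tau))=-\|w\|^2\tau+\mathcal O(1)$, and (4) yields $\ell(Y)\le\|w\|\tau+\mathcal O(1)$. By Lemma 1(b), joining $X^0$ to $Y(t_0)$ and $Y(\tau)$ to $X(\nu)$ by segments adds a bounded length. □

**Corollary 1.** The length of the central path from $X(1)$ to $X(\nu)$, divided by the distance between these points, tends to $(\sum_iw_i/\sum_iw_i^2)^{1/2}$ as $\nu\downarrow0$. Moreover:

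i) this limit is $1$ if and only if a strictly complementary solution exists;

ii) $\sum_iw_i-\sum_iw_i^2\le|T|/4$, with equality if and only if **A4** holds, in which case the limit is

$$\left(\frac{4|N|+2|T|}{4|N|+|T|}\right)^{1/2}.$$

*Proof.* Apply Theorem 1. The function $v-v^2$ vanishes on $[0,1]$ only at the endpoints, and it attains its maximum $1/4$ only at $v=1/2$. □

## 5 Asymptotic behavior of the shortest rays

The curves built in the previous section are only nearly shortest. In this section we study the exact minimizers, through their limits as the required accuracy increases.

**Definition 1.** A *shortest ray* from $X^0\in\mathcal F^0(P)$ is a curve $\Gamma:[0,\infty)\to\mathcal F^0(P)$ which is a locally uniform limit of shortest curves from $X^0$ to $\mathcal F_{\nu_k}$, for some sequence $\nu_k\downarrow0$. These curves are parametrized with constant speed $\|w\|$.

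By Theorem 1 and the Arzelà–Ascoli theorem, shortest rays exist from every point. They satisfy $\mathrm{dist}(\Gamma(s),\Gamma(t))=\|w\|\,|t-s|$, so they are smooth geodesics. For the rest of the section, we fix a shortest ray $\Gamma$ and write

$$\hat\Gamma(t)\equiv\mathbb E_t\Gamma(t),\qquad h\equiv h_\Gamma,\qquad\kappa(t)\equiv\kappa(\Gamma(t)).$$

**Lemma 10.** The following statements hold:

a) $h$, $\kappa^2$ and $\|\hat\Gamma'\|^2_{\hat\Gamma}$ are integrable on $[0,\infty)$, $\kappa(t)\to0$, and $(\kappa^2)'\le-(\gamma/2)\kappa^2+c_3h$ for some constant $c_3$;

b) $\hat\Gamma(t)$ is within a factor $e^{o(\sqrt t)}$ of $I$;

c) $\int_{t_0}^{t_1}h\le\int_{t_0}^{t_1}h_Y$ for every curve $Y:[t_0,t_1]\to\mathcal F^0(P)$ from $\Gamma(t_0)$ to $\Gamma(t_1)$.

*Proof.* Let $\Gamma_k$ be the curves in Definition 1. By (4), (5) and Theorem 1(ii), the total integral of $h_{\Gamma_k}$ is bounded independently of $k$. By (4), its integral over $[0,t]$ equals $2\|w\|^2t+2\phi(\Gamma_k(t))-2\phi(X^0)$, which converges to $\int_0^th$. Hence $h$ is integrable.

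Lemma 5(b) gives $(\log(1+\kappa^2))'\le5h/\gamma$. So $\kappa$ is bounded, and the stated differential inequality holds. It implies that $\kappa^2$ is integrable and that $\kappa^2+c_3\int_t^\infty h$ is nonincreasing, whence $\kappa\to0$. Lemma 5(a) completes the proof of a).

The integral over $[0,t]$ of a square integrable function is $o(\sqrt t)$, so b) follows from Lemma 1(a). Statement c) follows from (4), since $\Gamma$ has speed $\|w\|$ and minimizes length. □

The key step bounds all the future excess of the ray in terms of its present value of $\kappa$.

**Lemma 11.** As $t_0\to\infty$, we have $\int_{t_0}^\infty h=\mathcal O(\kappa(t_0)+\epsilon(t_0))$. If $T=\varnothing$, then $\int_{t_0}^\infty h=\mathcal O(\kappa(t_0)^2+\epsilon(t_0)^2)$.

*Proof.* Let $Q(t)\equiv\mathbb J_t^{-1}\hat\Gamma(t)\in\mathcal M$. By Lemmas 10(b) and 9(a), $Q(t)$ is within a factor $e^{o(\sqrt t)}$ of $I$. By Lemma 4, there is a constant $c_4$ such that, for large $t$,

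$$\delta(Q(t))\le\eta(t)\equiv c_4(\kappa(t)+\epsilon(t)).$$

Take $t_0$ so large that $\delta(Q(t))\le\eta(t)\le1/(8\sqrt n)$ for all $t\ge t_0$, and put $\eta_0=\eta(t_0)$. Since $\eta^2$ is integrable, we can let $t_1>2t_0$ tend to infinity along a sequence on which $t_1\eta(t_1)^2\to0$.

We construct a curve $V$ in $\mathcal M$ from $Q(t_0)$ to $Q(t_1)$. On $[t_0,t_1/2]$, let

$$V(t)\equiv\Phi_{\mu(t)}Q(t_0),\qquad\mu(t)\equiv\log\big(1+\eta_0(t-t_0)\big).$$

By Lemma 8, $\delta(V)$ and $\|V'\|_V/c_1$ are both at most $\eta_0/(1+\eta_0(t-t_0))$. Therefore

$$\int_{t_0}^{t_1/2}\big(\|V'\|_V^2+\delta(V)^2\big)\le(c_1^2+1)\eta_0.\tag{6}$$

On $[t_1/2,t_1]$, let $V$ run along the segment from $V(t_1/2)$ to $Q(t_1)$ at constant speed. For fixed $t_0$, both endpoints are within a factor $e^{o(\sqrt{t_1})}$ of $I$. The segment thus has length $o(\sqrt{t_1})$ by Lemma 1(b). By Lemma 4(b), on this segment we have $\delta(V)\le1/8$ and

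$$\delta(V)\le\sqrt n\max\{(t_1/2-t_0)^{-1},\eta(t_1)\}.$$

Consequently,

$$\int_{t_1/2}^{t_1}\big(\|V'\|_V^2+\delta(V)^2\big)\to0\quad\text{as }t_1\to\infty.\tag{7}$$

On the first piece, $V(t)$ is within a factor $(1+t)^{c_1}$ of $Q(t_0)$. On the second, it is a convex combination of $V(t_1/2)$ and $Q(t_1)$, and $t_1\le2t$. Hence $V(t)$ is $\Lambda$-moderate for some $\Lambda$ independent of $t_0$ and $t_1$.

For $t_0\ge t_\Lambda$, Lemma 9(b) now gives a feasible curve from $\Gamma(t_0)$ to $\Gamma(t_1)$. Combining Lemma 10(c) with (6) and (7), and letting $t_1\to\infty$, we obtain

$$\int_{t_0}^\infty h\le c_2\big((c_1^2+1)\eta_0+\epsilon(t_0)^2/\gamma\big),$$

which is the first claim.

If $T=\varnothing$, then the positions outside the diagonal blocks are exactly those of degree $1/2$. We may therefore replace the first piece by the curve

$$V(t)\equiv\mathbb DQ(t_0)+e^{-(t-t_0)}\big(Q(t_0)-\mathbb DQ(t_0)\big),$$

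which lies in $\mathcal M$ and stays within a factor $2$ of $Q(t_0)$. Here $\delta(V)$ and $\|V'\|_V/2$ are at most $\eta_0e^{-(t-t_0)}$. The left side of (6) is then at most $3\eta_0^2$, and the rest of the argument is unchanged. □

**Lemma 12.** As $t\to\infty$, the integral $\int_t^\infty(\kappa^2+\|\hat\Gamma'\|_{\hat\Gamma}^2)$ is $\mathcal O(1/t)$. If $T=\varnothing$, it decays exponentially.

*Proof.* Let $\psi(t)\equiv\kappa(t)^2+(c_3+1)\int_t^\infty h+\epsilon(t)$. By Lemma 10(a),

$$-\psi'\ge(\gamma/2)(\kappa^2+h+\epsilon).\tag{8}$$

Integrating (8) and using Lemma 5(a), we see that the integral in question is $\mathcal O(\psi(t))$.

By Lemma 11, $\psi=\mathcal O(\kappa+\epsilon)$, so (8) gives $\psi^2=\mathcal O(-\psi')$. Thus $(1/\psi)'$ is bounded below by a positive constant for large $t$, and $\psi=\mathcal O(1/t)$. If $T=\varnothing$, then Lemma 11 and (8) give $\psi=\mathcal O(-\psi')$, and $\psi$ decays exponentially. □

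We can now state the main result of the paper.

**Theorem 2.** Let $\Gamma$ be a shortest ray, and put $\nu=g(\Gamma(t))$ and $\tau=\log(1/\nu)$.

If $T=\varnothing$, then $\mathrm{dist}(\Gamma(t),X(e^{-t}))$ is bounded, and $\Gamma(t)$ converges to a point in the relative interior of the optimal set of $(P)$.

If $T\ne\varnothing$, then the following statements hold for all large $t$:

i) $\tau=t+\mathcal O(\log t)$;

ii) $\tau^{-p}X(\nu)\preceq\Gamma(t)\preceq(n+1)X(\nu)$ for some constant $p$;

iii) for every $i\in T$, both $\Gamma_{ii}(t)$ and $\lambda_i(\Gamma(t))$ are $\mathcal O(\nu^{w_i}/\tau)$;

iv) the distance from $\Gamma(t)$ to the set $\{X(\nu'):\nu'>0\}$ is of exact order $\log\tau=\log\log(1/\nu)$.

*Proof.* Suppose that $T=\varnothing$. By Lemma 12 and the Cauchy–Schwarz inequality on unit intervals, $\hat\Gamma$ has finite length. Hence it converges to a positive definite matrix. So $\Gamma(t)$ is within a bounded factor of $X(e^{-t})$, and Lemma 1(b) bounds their distance. Moreover, $\Gamma(t)=\mathbb E_{-t}\hat\Gamma(t)$ converges to a feasible matrix which is positive definite on $B\times B$ and zero elsewhere. Such a matrix is optimal and has the same range as $X^*$, so it lies in the relative interior of the optimal set.

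Suppose now that $T\neq\varnothing$. By Lemma 12 and the Cauchy–Schwarz inequality, the length of $\hat\Gamma$ over $[t,2t]$ is bounded. By Lemma 1(a),

$$\hat\Gamma(s)\text{ and }\hat\Gamma(t)\text{ are within a bounded factor for }s\in[t,2t].\tag{9}$$

Iterating (9), we see that $\hat\Gamma(t)$ is within a factor $t^{\mathcal O(1)}$ of $I$. Since $S^*$ has degree $1$, we have

$$\nu=e^{-t}\,S^*\bullet\hat\Gamma(t),\tag{10}$$

and i) follows. Furthermore, $\Gamma(t)\succeq t^{-\mathcal O(1)}e^{-tW}\succeq t^{-\mathcal O(1)}\nu^W$ by i). This proves the lower bound in ii), and the upper bound is Lemma 2.

To prove iii), consider

$$f_i(t)\equiv\frac{\Gamma_{ii}(t)}{g(\Gamma(t))^{w_i}}=\frac{\hat\Gamma_{ii}(t)}{(S^*\bullet\hat\Gamma(t))^{w_i}},$$

where the equality comes from (10). By (9), $f_i(t)=\mathcal O(f_i(s))$ for all $s\in[t,2t]$. By Lemma 12, there is such an $s$ with $\kappa(s)=\mathcal O(1/t)$. For $i\in T$, Lemma 7 and i) give $f_i(s)=\mathcal O(1/t)$. Hence $\Gamma_{ii}(t)=\mathcal O(\nu^{w_i}/\tau)$.

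By the Courant–Fischer theorem, $\lambda_i(\Gamma(t))\le\sum_{j\ge i}\Gamma_{jj}(t)$. The terms with $w_j=w_i$ have just been estimated, and the others are $\mathcal O(\nu^{w_i+\gamma})$ by Lemma 7. This proves iii).

The upper bound in iv) follows from ii) and Lemma 1(b). For the lower bound, let $R=\mathrm{dist}(\Gamma(t),X(\nu'))$ for some $\nu'>0$. These two matrices are within a factor $e^R$, so $\nu\le e^Rg(X(\nu'))\le ne^R\nu'$. By (1),

$$X(\nu)\preceq n(1+\nu/\nu')X(\nu')\preceq2n^2e^{2R}\,\Gamma(t).$$

Comparing the $i$-th diagonal entries for some $i\in T$, and using iii), we obtain $\tau=\mathcal O(e^{2R})$. Thus $R\ge\frac12\log\tau-\mathcal O(1)$, uniformly in $\nu'$. □

**Corollary 2.** Suppose that $T\ne\varnothing$ and that **A4** holds. Then, along every shortest ray, the degenerate block satisfies

$$\Gamma_T(t)=\mathcal O\!\left(\frac{\sqrt\nu}{\log(1/\nu)}\right),\qquad\nu=g(\Gamma(t)).$$

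*Proof.* Apply Theorem 2(iii) with $w_i=1/2$ for all $i\in T$. □

For a general degenerate problem, we do not determine the best exponent $p$ in Theorem 2(ii), and we do not prove that a shortest ray has a limit point. The next section shows that a limit, when it exists, can be very different from that of the central path.

## 6 A problem whose shortest rays end at a vertex

In this section we show that Corollary 2 is sharp. We also show that the last conclusion of Theorem 2 for $T=\varnothing$ can fail when $|T|=1$. Consider the problem

$$\min\left\{y:\ X=\begin{pmatrix}1-z&0&0&0\\0&z&0&x\\0&0&x&0\\0&x&0&y\end{pmatrix}\succeq0\right\}.\tag{11}$$

Its optimal set is the segment $x=y=0$, $0\le z\le1$, and the gap is $y$. Minimizing $y/\nu-\log\det X$ gives the central path

$$x=\sqrt{3\nu/10},\qquad y=3\nu/2,\qquad z=3/5.$$

Thus **A1**–**A4** hold, and Lemma 3 holds in the given coordinates with $w=(0,0,1/2,1)$.

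**Theorem 3.** Along every shortest ray of (11), with $\nu=y\downarrow0$,

$$x\asymp\frac{\sqrt\nu}{\log(1/\nu)},\qquad1-z\asymp\frac1{\log\log(1/\nu)}.$$

In particular, every shortest ray converges to the endpoint $z=1$ of the optimal segment, which is not maximally complementary.

*Proof.* Introduce the coordinates $\alpha=\log x$, $\beta=\log(y-x^2/z)$ and $\sigma=\log z$, and put

$$q\equiv e^{2\alpha-\beta-\sigma}=\frac{x^2}{yz-x^2},\qquad M\equiv\left(1+\frac{z^2}{(1-z)^2}\right)^{1/2}.$$

A direct computation shows that $\kappa^2=q/2$ and that the metric is

$$d\alpha^2+d\beta^2+M^2d\sigma^2+2q\,(d\alpha-d\sigma)^2.$$

The isometries $\mathbb E_{-t}$ preserve the feasible set. They are generated by the vector field $\xi=(-1/2,-1,0)$, whose squared norm is $5/4+q/2$.

The inner product $\langle\Gamma',\xi\rangle$ is constant along the geodesic $\Gamma$, whose squared speed is $5/4$. Hence

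$$\|\hat\Gamma'\|^2_{\hat\Gamma}=\|\Gamma'-\xi\|_\Gamma^2=q/2+\text{constant}.$$

By Lemma 10(a), $q$ tends to $0$ and is integrable, and the constant is $0$. Therefore

$$(\alpha'+1/2)^2+(\beta'+1)^2+(M\sigma')^2\le q/2.\tag{12}$$

It follows that $|(\log q)'|=|2(\alpha'+1/2)-(\beta'+1)-\sigma'|\le\sqrt{3q}$. So $q^{-1/2}$ is Lipschitz, and

$$t^{-2}=\mathcal O(q).\tag{13}$$

Let $\theta\equiv\alpha'-\sigma'$, which tends to $-1/2$ by (12). The geodesic equation for $\sigma$ is

$$(M^2\sigma'-2q\theta)'=MM_\sigma\sigma'^2-q\theta^2,$$

where $M_\sigma\equiv dM/d\sigma$. Writing $\rho=z/(1-z)$, we have $0\le M_\sigma=\rho^2(1+\rho)/M\le2M^2$. The function $\pi\equiv M\sigma'-2q\theta/M$ therefore satisfies

$$\pi'=-\frac{q\theta^2}M+\frac{2q\theta M_\sigma\sigma'}{M^2}=-\frac qM\left(\frac14+o(1)\right),$$

because $M\sigma'\to0$. Since $\pi\to0$, for large $t$ we have $\pi>0$ and

$$\pi(t)\asymp\int_t^\infty q/M.\tag{14}$$

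Let $\zeta$ be an antiderivative of $M$ with respect to $\sigma$. As a function of $z$, it increases from $-\infty$ to $+\infty$ on $(0,1)$. Along the ray, $\zeta'=\pi+2q\theta/M$, and the last term is integrable. Thus $\zeta$ is eventually the sum of an increasing function and a convergent one.

If its limit were finite, then $M$ would be bounded and $\pi$ would be integrable. But (13) and (14) would then give $1/t=\mathcal O(\pi)$, a contradiction. Hence $\zeta\to\infty$, that is, $z\to1$.

Now $x^2=qzy/(1+q)\asymp q\nu$, and $t\asymp\log(1/\nu)$ by Theorem 2(i). Corollary 2 and (13) therefore give $q\asymp t^{-2}$, which proves the estimate for $x$.

Finally, $M\asymp e^\zeta\asymp1/(1-z)$ as $z\to1$. We have $M(t)=\mathcal O(M(s))$ for all $s\ge t$, because $\zeta$ is increasing up to a bounded term. We also have $M(s)=\mathcal O(M(t))$ for $s\in[t,2t]$, because $\zeta'=\mathcal O(1/t)$ by (12). Thus (14) gives $\pi\asymp1/(tM)$, and

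$$(e^\zeta)'=e^\zeta\pi+\mathcal O(q)\asymp1/t.$$

We conclude that $1/(1-z)\asymp\log t\asymp\log\log(1/\nu)$. □

Iterated logarithms are also known to arise, in a different setting, in the gradient flows on spaces of metrics studied by Haiden, Katzarkov, Kontsevich and Pandit [6]. We do not know whether deeper iterates occur along the shortest rays of larger SDP problems.
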